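# The cost of positive and rational barycentric coordinates: NP-hardness and lower bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani's finite relaxation hierarchies use barycentric coordinates that the double-description algorithm builds while enumerating vertices. We ask whether a different choice of coordinates can be cheaper. We consider every choice that is strictly positive in the interior of the polytope, or rational of at most exponential degree. For each such choice, exact evaluation of one coordinate is NP-hard under randomized reductions. So is exact evaluation of the barycentric indicator of one facet of a simple polytope. Under the randomized Strong Exponential Time Hypothesis (SETH), and in sufficiently large fixed dimension $n$, neither task can be done in time $p^{1-\varepsilon}$ times a fixed polynomial in the input length, where $p$ is the number of vertices. With $m$ inequalities, we likewise exclude $m^{(1/2-\varepsilon)n}$ for indicators and $m^{(1/3-\varepsilon)n}$ for single coordinates. Vertex enumeration matches both bounds for indicators. The main construction encodes satisfiability in the vertices of a deformed product of polygons.

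## 1 Introduction

Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$ be a full-dimensional polytope with $m$ rational inequalities and $p$ vertices. Functions $\lambda_v:\operatorname{int}(P)\to\mathbb R_+$ are *barycentric coordinates* if
$$\sum_{v\in\operatorname{vert}(P)}\lambda_v(x)\,(1;v)=(1;x).\tag{1}$$
The *barycentric indicator* of a face $F$ is $\eta_F=\sum_{v\in\operatorname{vert}(F)}\lambda_v$. Fixing a choice of coordinates for every $(A,b)$ gives two problems.

- **(COORD)** Given $(A,b)$, a vertex $v$ and a rational $x\in\operatorname{int}(P)$, compute $\lambda_v(x)$ exactly.
- **(IND)** Given $(A,b)$, a facet $F$ and a rational $x\in\operatorname{int}(P)$, compute $\eta_F(x)$ exactly.

Each asks for a single number, so a large $p$ is not in itself an obstacle. On $[0,1]^n$, for example, the product factors of the reformulation-linearization technique make both problems easy.

Tawarmalani [19] extends these product factors to arbitrary polyhedra by running the double-description (DD) algorithm symbolically. The resulting coordinates are rational and strictly positive in the interior [19, Propositions 4 and 6, Remark 2]. They yield finite hierarchies for concavo-convex programs, and their indicators strengthen a hierarchy for facial disjunctions [19, Section 7]. DD lists all the vertices along the way. Since (1) has a great many solutions, one may hope to avoid this cost while keeping rationality or positivity.

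Earlier lower bounds do not rule this out. Warren [20, 21] and Winter and Baumbach [24] study the degree of rational coordinates, which never needs to exceed $m-n$. The Wachspress coordinates are ratios of polar volumes [14], and computing volumes is #P-hard [8], but this concerns one choice of coordinates. Khachiyan et al. [15] prove that it is NP-complete to decide whether a list of vertices of an unbounded polyhedron is incomplete. This is the closest predecessor of our NP-hardness theorem.

For related problems in fixed dimension, Knauer, König and Werner [16] use products of polygons to exclude time $m^{o(n)}$ for norm maximization under the Exponential Time Hypothesis. This leaves the constant in the exponent undetermined. Erickson [10] proves that testing whether a convex hull is simplicial takes $\Omega(m^{\lceil n/2\rceil-1})$ steps, for algorithms restricted to sidedness queries.

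We prove lower bounds for *every* choice of coordinates that is positive, or rational of at most exponential degree.

1. (COORD) is NP-hard, and so is (IND) on simple polytopes. The reductions are randomized in the rational case (Theorem 1).
2. Under SETH, in large fixed dimension and up to a fixed polynomial factor, (IND) on simple polytopes cannot be solved in time $p^{1-\varepsilon}$ or $m^{(1/2-\varepsilon)n}$. Both exponents are optimal. For (COORD) we exclude $p^{1-\varepsilon}$ and $m^{(1/3-\varepsilon)n}$ (Theorem 2).
3. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are explicit polytopes on which these functions are not ratios of integer circuits of polynomial size and formal degree (Theorem 3).

Under SETH, the optimal exponent $n/2$ also follows for a single Wachspress coordinate and for the exact volume of a convex hull (Corollary 1). In contrast, coordinates of any fixed finite smoothness in the interior can be evaluated in polynomial time (Proposition 4).

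**Notation:** We write $(X;Y)$ for vertical stacking, $g_i(x)=b_i-A_ix$ for the $i$th slack, and $L$ for the bit length of the input under discussion. We call $P$ *simple* if exactly $n$ of the given inequalities are tight at each vertex. When the dimension is fixed, constants in $O(\cdot)$ may depend on it. Logarithms have base two.

## 2 A Roadmap

**Intermediate vertices:** Suppose that $P$ lies between two parallel hyperplanes and meets the upper one in a face $F$. If all vertices lie on these hyperplanes, (1) forces $\eta_F$ to equal a known affine function. Otherwise, positivity or rationality forces it to differ from that function almost everywhere. One evaluation thus detects a vertex between the hyperplanes (Lemma 1). A lifting makes $F$ a small simplex, so that a few single coordinates suffice (Lemma 2).

**Satisfiability in a product of polygons:** For a tight bound, a formula in $N$ variables must give a polytope with about $2^N$ vertices. We split the variables into $k$ blocks and give each block a polygon with about $2^{N/k}$ vertices. Each polygon is deformed slightly, according to the points chosen in earlier polygons. At a vertex, a linear function then expands into sums of products along chains of blocks (Lemma 4 and Proposition 3).

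**Packing the clauses:** A polygon passes on only one number, which must serve all clauses meeting its block. We encode Boolean vectors as short integers whose sums of products can be decoded entry by entry (Lemma 3). The chain sums then count falsified clauses, and they are small enough that we can try all their values. Section 6 derives the time bounds, and Section 7 treats formulas.

## 3 Preliminaries: Coordinate Schemes and SETH

**Definition 1.** A *scheme* assigns to each $(A,b)$ barycentric coordinates with rational values at rational points. It is *positive* if every $\lambda_v$ is strictly positive on $\operatorname{int}(P)$. For an integer $c\ge1$, it is *$c$-rational* if, for every $v$, there are polynomials $f_v$ and $d_v\ne0$ with
$$d_v\lambda_v=f_v\ \text{ on }\operatorname{int}(P),\qquad \deg f_v\le2^{L^c},$$
where $L$ is the length of $(A,b)$. It is *$c$-admissible* if it is positive or $c$-rational.

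A scheme may depend on the order of the inequalities, and no relation between different polytopes is required. The DD coordinates of [19], after pruning, form a positive scheme for every constraint order.

For a simple polytope, let $I(v)$ index the rows that are tight at $v$. The *Wachspress coordinates* [20, 22] are
$$\lambda_v=\frac{\omega_v}{\Omega},\qquad \omega_v(x)=\frac{|\det A_{I(v)}|}{\prod_{i\in I(v)}g_i(x)},\qquad\Omega=\sum_v\omega_v.\tag{2}$$
They give the following known upper bound.

**Proposition 1.** *There is a scheme, both positive and rational, for which (COORD) and (IND) take time $m^{\lfloor n/2\rfloor}L^{O(1)}$. On simple polytopes they take time $p\,L^{O(1)}$. The exponent of $L$ is independent of $n$.*

*Proof.* If $P$ is simple, list its vertices by pivoting [3] and apply (2). The Upper Bound Theorem [17] gives $p\le2m^{\lfloor n/2\rfloor}$. In general, list the feasible bases of a lexicographic perturbation of $b$, and add the weights (2) of the bases that converge to each vertex. Identity (1) passes to the limit, and every vertex receives at least one basis. ∎

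**Assumption 1 (SETH [12], randomized form).** For every $\delta>0$ there is a $w$ such that no bounded-error algorithm decides, in time $O(2^{(1-\delta)N})$, the satisfiability of CNF formulas with $N$ variables and at most $w$ literals per clause.

Call a formula *$w$-sparse* if, in addition, each variable occurs in at most $w$ clauses. SETH is equivalent to its restriction to $w$-sparse formulas. This standard fact follows from the sparsification lemma [13], by branching on the variables that occur too often.

## 4 Detecting vertices with barycentric coordinates

Let $\tau$ be a rational affine function with $0\le\tau\le1$ on $P$, and let $F=\{x\in P\mid\tau(x)=1\}$. Call a vertex $v$ *intermediate* if $0<\tau(v)<1$. Applying $\tau$ to (1) gives
$$\tau(x)-\eta_F(x)=\sum_{v\text{ intermediate}}\tau(v)\lambda_v(x).\tag{3}$$

**Lemma 1.** *For a $c$-admissible scheme, a rational point $x\in\operatorname{int}(P)$ with the following properties can be sampled in polynomial time. If there is no intermediate vertex, then $\eta_F(x)=\tau(x)$. Otherwise $\eta_F(x)<\tau(x)$ with probability at least $3/4$. For a positive scheme, every interior point works.*

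*Proof.* By (3), it suffices to ensure $\lambda_v(x)>0$ for one fixed intermediate vertex $v$. This is automatic for a positive scheme.

In the rational case, $f_v\ne0$. Otherwise $\lambda_v$ would vanish on a dense subset of $P$, and (1) would put $P$ inside the convex hull of the other vertices. Find a cube in $\operatorname{int}(P)$ by linear programming, and sample $x$ from a grid in it with $2^{L^c+2}$ values per coordinate. By the Schwartz–Zippel lemma, $f_v(x)\neq0$ with probability at least $3/4$. In that event $\lambda_v(x)>0$. ∎

**Example 1.** Let $\tau=x_1+x_2-\frac12$ and $P=\{x\in[0,1]^2\mid0\le\tau\le1\}$. At $x=(\frac12,\frac12)$, all six Wachspress coordinates equal $\frac16$. Hence $\eta_F(x)=\frac13$, while $\tau(x)=\frac12$. The difference reveals the intermediate vertices $(1,0)$ and $(0,1)$.

The face $F$ may have exponentially many vertices. We next replace it with a simplex. Let $\varphi_i(x)=\max_\ell(c_{i\ell}+a_{i\ell}^{\mathsf T}x)$ for $i=1,\dots,k$. Writing $t=s_1+\dots+s_k$, define
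$$\widehat P=\bigl\{(u,s)\in\mathbb R^{n+k}\bigm| 0\le t\le1,\ Au\le(1-t)b,\ s_i\ge(1-t)c_{i\ell}+a_{i\ell}^{\mathsf T}u\ \ \forall i,\ell\bigr\}.\tag{4}$$

**Lemma 2.** *$\widehat P$ is a full-dimensional polytope. Its face $t=1$ is a simplex, whose vertices $v^1,\dots,v^k$ have $u=0$ and $s$ a unit vector. There is a vertex of $\widehat P$ with $0<t<1$ if and only if $\max_P\sum_i\varphi_i>0$.*

*Proof.* Since $P$ is bounded, $u\in(1-t)P$, even when $t=1$. The $s_i$ are then bounded below and have a bounded sum, so $\widehat P$ is bounded. At $t=1$ the constraints reduce to $u=0$ and $s\ge0$. For $x\in\operatorname{int}(P)$ and $t$ slightly below $1$, the point with $u=(1-t)x$ and $s_i=t/k$ is interior.

Let $E=\{(x,\sigma)\mid x\in P,\ \sigma_i\ge\varphi_i(x)\ \forall i\}$. Division by $1-t$ is a projective bijection from $\widehat P\cap\{t<1\}$ to $E\cap\{\sum_i\sigma_i\ge0\}$, with $\sum_i\sigma_i=t/(1-t)$. Vertices with $0<t<1$ therefore correspond to vertices of $E$ with $\sum_i\sigma_i>0$.

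Every vertex of $E$ has $\sigma_i=\varphi_i(x)$ for all $i$, which proves necessity. Conversely, the convex function $\sum_i\varphi_i$ is maximized at a vertex $x$ of $P$, and $(x,\varphi_1(x),\dots,\varphi_k(x))$ is a vertex of $E$. ∎

**Definition 2.** A *slab instance* consists of a simple polytope $Q$, an affine function $\tau$, and maxima $\varphi_1,\dots,\varphi_k$ of explicitly listed affine functions, all with rational data. With $\varphi=\sum_i\varphi_i$, we require that:

1. no vertex of $Q$ has $\tau\in\{0,1\}$;
2. $\varphi\le0$ on $Q$;
3. $\tau$ takes the same set of values on $\{x\in Q\mid\varphi(x)=0\}$ as on $\operatorname{vert}(Q)$.

It is a *yes-instance* if some vertex of $Q$ has $0<\tau<1$.

Linear programming decides an instance unless $\min_Q\tau<0$ and $\max_Q\tau>1$. In this remaining case,
$$P=Q\cap\{0\le\tau\le1\}$$
is simple and $F=P\cap\{\tau=1\}$ is a facet, by the first requirement.

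The vertices of $P$ have polynomial bit length. We can therefore compute a $\delta_0>0$ of polynomial length such that every negative value of $\varphi$ on $\operatorname{vert}(P)$ is at most $-\delta_0$. We associate with the instance the polytope $\widehat P$ obtained from (4) after adding $\delta_0$ to $\varphi_1$.

**Proposition 2.** *For a $c$-admissible scheme, a slab instance can be decided in randomized polynomial time with one call to (IND) on $P$, or with $k$ calls to (COORD) on $\widehat P$. For a positive scheme, the reductions are deterministic.*

*Proof.* The intermediate vertices of $P$ are the vertices of $Q$ in the slab, so Lemma 1 gives the first reduction. Also, $\max_P(\varphi+\delta_0)>0$ exactly for yes-instances. For the second reduction, apply Lemmas 2 and 1 to $\widehat P$, with $t$ in place of $\tau$. The indicator of its face $t=1$ is $\lambda_{v^1}+\dots+\lambda_{v^k}$. ∎

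**Theorem 1.** *Suppose that (COORD), or (IND) restricted to simple polytopes, has a polynomial-time algorithm for some scheme. If the scheme is positive, then $\mathrm P=\mathrm{NP}$. If it is $c$-rational for some $c$, then $\mathrm{RP}=\mathrm{NP}$.*

*Proof.* Given a Subset Sum instance $a^{\mathsf T}x=a_0$, $x\in\{0,1\}^n$, with integer data, put
$$Q=[0,1]^n,\qquad\tau=a^{\mathsf T}x-a_0+\tfrac12,\qquad\varphi_i=\max\{-x_i,\,x_i-1\}.\tag{5}$$
This slab instance has the same answer. Apply Proposition 2. ∎

Using Subset Sum to locate a vertex at a prescribed level is classical [6]. The statement about (COORD) can also be obtained from Lemma 1 and [15] by a projective transformation. Neither reduction gives the exponents we seek.

## 5 A product of polygons that encodes satisfiability

Products of vectors in this section are taken entry by entry.

**Definition 3.** A map $\pi:\{0,1\}^R\to\mathbb Z$ is a *$(\rho,B)$-packing of length $R$* if, for each $r=1,\dots,\rho$, there is a map $\operatorname{Dec}_r:\mathbb Z\to\mathbb Z^R$ such that
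$$\operatorname{Dec}_r\Bigl(\sum_{i=1}^{B'}\prod_{j=1}^r\pi(u_{ij})\Bigr)=\sum_{i=1}^{B'}\prod_{j=1}^ru_{ij}$$
for all $B'\le B$ and all $u_{ij}\in\{0,1\}^R$. Its *height* is $\max|\pi|$.

Taking $r=B'=1$ shows that a packing is injective.

**Lemma 3.** *For each $\rho\ge2$ there is an integer $\kappa$ such that $(\rho,B)$-packings of length $R$ and height at most $B^{\kappa R}$ exist for all $B\ge2$ and $R\ge1$. For fixed $\rho$ and $B$, one can be constructed in time $2^{o(R)}$. It and its decoders can then be evaluated in polynomial time.*

The proof is in Appendix A.1. Packing by the Chinese remainder theorem is due to Williams [23], and its recursive use to Chen [7]. Saha, Xu and Ye [18] introduced number fields for this purpose. They encode products of two factors by short integer vectors, with $O(R\sqrt B\log B)$ bits. We need scalar codes, products of several factors, and $O(R\log B)$ bits, because our $B$ is a large power of the dimension.

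We now describe the polygons. Let $M\ge2$ and $U\geq1$ be integers, and let $t_1<\dots<t_M$ lie in $[-U-1,U+1]$. Put
$$h_\ell(y,z)=z-\sum_{j=1}^{\ell}(y-t_j)\qquad(\ell=0,\dots,M),$$
$$G(t)=\{(y,z)\mid t_1\le y\le t_M,\ \ z\le2M(U+1),\ \ h_\ell\ge0\text{ for }1\le\ell<M\}.$$
The lower boundary of $G(t)$ is the graph of $\sum_j\max\{y-t_j,0\}$, which stays below the top edge. So $G(t)$ has $M$ *lower vertices*, at $y=t_1,\dots,t_M$, and two upper vertices, at $y=t_1$ and $y=t_M$. Each vertex is an affine function of $t$ and lies on exactly two of the $M+2$ constraints.

The functions $h_0$ and $h_M$ are also non-negative on $G(t)$. Since $h_{\ell-1}-h_\ell=y-t_\ell$, the function
$$\max_{1\le\ell\le M}\,(-h_{\ell-1}-h_\ell)\tag{6}$$
is non-positive on $G(t)$ and vanishes exactly at the lower vertices.

Next, let $a$ range over a set of $M$ labels. Take integers $\alpha_i(a)$ for $1\le i\le k$ and $\beta_{ji}(a)$ for $1\le j<i\le k$, all of absolute value at most $U$. Assume that each $\alpha_i$ is injective. Set $H=8\cdot2^kU^{k+1}$ and
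$$t_{i,a}(y)=\alpha_i(a)+\frac1H\sum_{j<i}\beta_{ji}(a)\,y_j.\tag{7}$$
Let $t_i(y)$ list these values in increasing order of $\alpha_i(a)$. Define $Q\subset\mathbb R^{2k}$ by imposing the inequalities of $G(t_i(y))$ on $(y_i,z_i)$ for every $i$. These inequalities are linear in all the variables, and $Q$ is a deformed product of the kind studied by Amenta and Ziegler [2].

**Lemma 4.** *$Q$ is a simple polytope of dimension $2k$. Its vertices are the points at which every $(y_i,z_i)$ is a vertex of $G(t_i(y))$. Their $y$-parts are exactly the vectors determined by*
$$y_i=t_{i,a_i}(y),\qquad i=1,\dots,k,\tag{8}$$
*as $(a_1,\dots,a_k)$ ranges over all tuples of labels.*

*Proof.* We add one block at a time. If $|y_j|\le U+1$ for $j<i$, then
$$|t_{i,a}(y)-\alpha_i(a)|\le kU(U+1)/H<\tfrac12.$$
The $\alpha_i(a)$ are distinct integers, so the entries of $t_i(y)$ are strictly increasing, and $|y_i|\le U+1$.

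Let $Q'$ be the polytope of the first $i-1$ blocks. The fiber above $x\in Q'$ is a polygon whose vertices $v_\ell(x)$ are affine in $x$. If $x=\sum_j\mu_jx^j$ is a convex combination of vertices of $Q'$, then
$$\Bigl(x,\sum_\ell\theta_\ell v_\ell(x)\Bigr)=\sum_{j,\ell}\mu_j\theta_\ell\,\bigl(x^j,v_\ell(x^j)\bigr)$$
for any convex weights $\theta$. The points $(x^j,v_\ell(x^j))$ thus generate the new polytope. Each is a vertex of the face above $x^j$, and hence a vertex. Each has exactly two tight constraints in the new block. ∎

**Proposition 3.** *For each $w\ge2$ there is a constant $C$ with the following property. Fix $k\ge w$. Given a $w$-sparse formula in $N$ variables, put $M=2^{\lceil N/k\rceil}$. In time $O(M^{C\log k})$ one can list slab instances such that the formula is satisfiable if and only if one of them is a yes-instance. Each has dimension $2k$, $k$ functions $\varphi_i$, and length $O(MN)$. The associated polytopes $P$ and $\widehat P$ have $O(M)$ inequalities and $O(M^k)$ vertices.*

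*Proof.* We may assume that no clause is empty. After adding unused variables, split the variables into $k$ blocks of size $\nu=\lceil N/k\rceil$. The labels are the assignments $a\in\{0,1\}^\nu$ to a block. The *block list* of a clause is the increasing list of the blocks that it meets.

*The coefficients.* A clause shares a block with fewer than $w^2\nu$ other clauses. Color the clauses greedily with $w^2\nu$ colors, so that each block meets at most one clause of each color. Apply Lemma 3 with
$$\rho=w+1,\qquad B=k^w,\qquad R=(w^2+1)\nu,\qquad U=B^{\kappa R}.$$
Our Boolean vectors have one entry for each color and $\nu$ extra entries. Define three families of integers by applying $\pi$ to the following vectors.

| Integer | The entry for a color is $1$ when a clause of that color… | Extra entries |
|---|---|---|
| $\alpha_i(a)$ | has $i$ first in its block list, and $a$ satisfies none of its literals in block $i$ | $a$ |
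| $\beta_{ji}(a)$ | has $j,i$ consecutive in its block list, and $a$ satisfies none of its literals in block $i$ | $0$ |
| $\gamma_i$ | has $i$ last in its block list | $0$ |

The extra entries make each $\alpha_i$ injective. Let $Q$ be the resulting polytope, and let $\varphi_i$ be the function (6) for block $i$.

*The chain sums.* Fix an assignment $(a_1,\dots,a_k)$. Repeated substitution in (7) and (8) gives
$$\sum_i\gamma_iy_i=\sum_{r=1}^kH^{1-r}J_r,$$
where
$$J_r=\sum_{i_1<\dots<i_r}\alpha_{i_1}(a_{i_1})\,\beta_{i_1i_2}(a_{i_2})\cdots\beta_{i_{r-1}i_r}(a_{i_r})\,\gamma_{i_r}.$$
We have $|J_r|\le\binom krU^{r+1}$, and so $\sum_r|J_r|\le H/8$.

For $r\le w$, the sum $J_r$ has at most $B$ terms, each a product of $r+1$ codes. Consider the product of the Boolean vectors behind one term, and fix a color. Each block meets at most one clause of that color. The entry for that color is therefore $1$ exactly when $i_1,\dots,i_r$ is the whole block list of such a clause and the assignment falsifies it. The extra entries vanish because of $\gamma_{i_r}$. Hence the assignment satisfies the formula if and only if
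$$\operatorname{Dec}_{r+1}(J_r)=0\qquad\text{for }r=1,\dots,w.\tag{9}$$

*The slabs.* List all integer vectors $(j_1,\dots,j_w)$ with $|j_r|\le\binom krU^{r+1}$ and $\operatorname{Dec}_{r+1}(j_r)=0$ for every $r$. For each, define
$$\tau=\frac12+H^{w-1}\sum_i\gamma_iy_i-\sum_{r=1}^wH^{w-r}j_r.$$
At a vertex of $Q$,
$$\tau=\frac12+\sum_{r=1}^wH^{w-r}(J_r-j_r)+\sum_{r>w}H^{w-r}J_r.$$
The last sum has absolute value at most $1/8$. The first sum is an integer. Since $|J_r-j_r|<H$, it vanishes only if $J_r=j_r$ for all $r\le w$.

Thus no vertex has $\tau\in\{0,1\}$, and a vertex lies in the slab exactly when its first $w$ chain sums are $j_1,\dots,j_w$. By (9), some listed slab contains a vertex if and only if the formula is satisfiable.

The function $\varphi$ is non-positive on $Q$. It vanishes exactly when every block is at a lower vertex. These points realize all the vectors (8), and $\tau$ depends only on $y$. So the requirements of Definition 2 hold.

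*The sizes.* We have $U=M^{w\kappa(w^2+1)\log k}$, where $\kappa$ depends only on $w$. There are at most $(3k^wU^{w+1})^w$ vectors $j$ to examine. Each instance has $O(M)$ coefficients of $O(N)$ bits. This gives the stated time and length.

A vertex is determined by its set of tight constraints, so we count these sets. Consecutive functions in (6) differ by $2y-t_\ell-t_{\ell+1}$. In the polyhedron $E$ of Lemma 2, the tight constraints of block $i$ are therefore determined by:

- the position of $y_i$ among the $M$ breakpoints and their $M-1$ consecutive midpoints;
- whether $z_i$ is on the lower boundary, on the top edge, or on neither;
- whether $\sigma_i$ is at its lower bound.

This leaves at most $4M\cdot3\cdot2$ possibilities per block. The slab and the constraint $\sum_i\sigma_i\ge0$ contribute a factor of at most $6$. Hence $\widehat P$ has at most $6(24M)^k+k$ vertices. The same count bounds the vertices of $P$. ∎

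## 6 Lower bounds in fixed dimension

**Theorem 2.** *Assume SETH. For every $\varepsilon\in(0,\frac13)$ and every integer $c\ge1$ there is an $n_0$ such that the following holds in each fixed dimension $n\ge n_0$, for every $c$-admissible scheme.*

*(a) No bounded-error algorithm solves (IND) on simple polytopes in time $O(p^{1-\varepsilon}L^c)$ or in time $O(m^{(1/2-\varepsilon)n}L^c)$.*

*(b) No bounded-error algorithm solves (COORD) in time $O(p^{1-\varepsilon}L^c)$ or in time $O(m^{(1/3-\varepsilon)n}L^c)$.*

*Proof.* Choose $w\ge2$ so that $w$-sparse satisfiability has no $O(2^{(1-\varepsilon/2)N})$ algorithm. Put $k=\lfloor n/2\rfloor$ in (a) and $k=\lfloor n/3\rfloor$ in (b), and apply Proposition 3. Multiply $Q$ by at most two unit intervals so that $P$, respectively $\widehat P$, has dimension $n$. This changes the count of tight sets by at most a factor of $9$.

Suppose that one of the excluded algorithms exists, and decide each slab instance by Proposition 2. Since $p=O(M^k)$ and $m=O(M)$, the factor in front of $L^c$ is $O(M^{(1-\varepsilon)k+1})$ in all four cases. The factor $L^c$, with the query point included in $L$, is $O(M^{C'})$ for a constant $C'$ that depends only on $c$. The same bound covers the remaining work per instance. Repeating each decision $O(N)$ times makes the total error probability smaller than $1/3$.

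The total time is
$$O\bigl(N\,M^{(1-\varepsilon)k+C\log k+C'+1}\bigr).$$
Neither $C$ nor $C'$ depends on $k$. For all sufficiently large $k$, the time is therefore $O(M^{(1-\varepsilon/2)k})=O(2^{(1-\varepsilon/2)N})$, a contradiction. ∎

By Proposition 1, both exponents in (a) are optimal. For Wachspress coordinates, they carry over to a single coordinate.

**Corollary 1.** *Assume SETH. For every $\varepsilon\in(0,\frac13)$ and $c\ge1$, and every sufficiently large fixed $n$, neither of the following can be computed exactly in time $O(m^{(1/2-\varepsilon)n}L^c)$ or $O(p^{1-\varepsilon}L^c)$:*

1. *one Wachspress coordinate on a simple $n$-polytope with $m$ inequalities and $p$ vertices;*
2. *the volume of the convex hull of $m$ rational points in $\mathbb R^n$, when the hull is simplicial with $p$ facets.*

*Proof.* Let $P$ be simple. Either quantity determines $\Omega(x)$ in (2). For the first, find a vertex $v$ by linear programming and use $\Omega=\omega_v/\lambda_v$. For the second, note that the polar of $P-x$ is the simplicial polytope $\operatorname{conv}\{A_i^{\mathsf T}/g_i(x)\}$. The pyramid from the origin over its facet dual to $v$ has volume $\omega_v/n!$, so the total volume is $\Omega/n!$.

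Let row $1$ define $F$. Increase $b_1$ by a $\theta>0$ of polynomial length that preserves the feasible bases. This multiplies $\omega_v$ by $g_1/(g_1+\theta)$ for $v\in F$ and leaves the other weights unchanged. The new sum $\Omega'$ satisfies
$$\eta_F=\Bigl(1-\frac{\Omega'}{\Omega}\Bigr)\frac{g_1+\theta}{\theta}.$$
Two calls thus solve (IND) for a positive scheme. Apply Theorem 2(a) with a larger $c$. ∎

**Remark 1.** Some requirement on precision is necessary. Wachspress coordinates are ratios of volumes, so the randomized algorithm of [9] approximates them to relative error $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.

Admissibility cannot be replaced by finite smoothness either. The following is proved in Appendix A.2.

**Proposition 4.** *For every fixed $r$, there is a scheme of class $C^r$ on $\operatorname{int}(P)$ whose nonzero coordinates at a given point can all be listed in polynomial time.*

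## 7 The size of formulas for barycentric indicators

The facets $\tau=0$ and $\tau=1$ are disjoint, so our indicators occur already at the first level of the facial hierarchy in [19]. One might hope that short formulas for them exist, even if they are hard to find.

Consider division-free arithmetic circuits with integer constants. The *formal degree* is $1$ at variables and constants, is additive at products, and is the maximum at sums. The *complexity* of a function $\psi$ is the least $s$ such that a circuit of bit length and formal degree at most $s$ computes polynomials $f$ and $d\ne0$ with $d\psi=f$ on $\operatorname{int}(P)$. It is infinite if there is no such circuit.

For $N\ge2$, index $n=\binom{3N}3$ variables by the triples $S\subseteq\{1,\dots,3N\}$, and put
$$a_S=\sum_{i\in S}(n+1)^i,\qquad a_0=\sum_{i=1}^{3N}(n+1)^i.$$
Let $P_N$ and $\widehat P_N$ be the polytopes associated with the slab instance (5).

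**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every choice of barycentric coordinates on the simple polytopes $P_N$, the complexity of $\eta_F$ is not polynomially bounded in $N$. For every choice on $\widehat P_N$, the largest complexity of $\lambda_{v^1},\dots,\lambda_{v^n}$ is not polynomially bounded in $N$.*

*Proof.* A family $\mathcal S$ of triples determines a face $\Gamma$, given by $x_S=0$ in $P_N$, or $u_S=0$ in $\widehat P_N$, for all $S\notin\mathcal S$. Sums of distinct $a_S$ have no carries in base $n+1$. So $\Gamma$ contains an intermediate vertex exactly when $\mathcal S$ contains an exact cover, which is NP-complete to decide. For $\widehat P_N$, this uses the proof of Lemma 2 on the corresponding face of $P_N$, with $t$ in the role of $\tau$. We may assume that $\Gamma$ is nonempty.

Suppose that the complexities are polynomial. Then small circuits give polynomials $f$ and $d\neq0$, of polynomial degree, with $d\,(\tau-\eta_F)=f$. Fix an interior point $x^\circ$ of polynomial length with $d(x^\circ)\ne0$. For $y\in\Gamma$, expand $f$ and $d$ at $y+\theta(x^\circ-y)$ in powers of $\theta$. Let $i_f$ and $i_d$ be the least exponents whose coefficients do not vanish identically on $\Gamma$. Here $i_d$ is finite, and we allow $i_f=\infty$.

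We claim that $\Gamma$ contains an intermediate vertex if and only if $i_f\le i_d$. By (1), every affine function $h$ satisfies $\sum_v\lambda_v(x)h(v)=h(x)$.

If $\Gamma$ has no intermediate vertex, take $h$ non-negative on the polytope and vanishing exactly on $\Gamma$. By (3), $\tau-\eta_F$ lies between $0$ and a constant multiple of $h$. It therefore tends to $0$ as $\theta\downarrow0$, for every $y\in\Gamma$. A generic $y$ gives $i_f>i_d$.

If $v\in\Gamma$ is intermediate, take $h$ non-negative and vanishing only at $v$. Then $\lambda_v(x)\to1$ as $x\to v$, so $\tau-\eta_F\ge\tau(v)/2$ at interior points near $v$. A generic $y\in\Gamma$ near $v$ gives $i_f\le i_d$. This proves the claim.

Now sample $y$ from a sufficiently large grid in $\Gamma$. By the Schwartz–Zippel lemma, the two univariate polynomials have orders $i_f$ and $i_d$ with probability at least $3/4$. The bounds on length and formal degree let us compute them exactly in polynomial time. Exact cover thus has a randomized polynomial-time algorithm with polynomial advice. Amplifying and fixing the random bits puts it in $\mathrm{P/poly}$. ∎

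## 8 Conclusions

Under SETH, the vertex enumeration performed by DD cannot be substantially shortened by switching to other positive coordinates, or to rational coordinates of at most exponential degree. This holds even if only one exact value is wanted. For facet indicators of simple polytopes, the exponents in both $p$ and $m$ are optimal as the dimension grows. These bounds concern the coordinates, and they leave room for relaxations that never evaluate them.

Two gaps remain for single coordinates of an arbitrary admissible scheme. The exponent of $m$ is only located between about $n/3$ and $n/2$. Moreover, our hard polytopes $\widehat P$ are not simple, and we do not know whether some admissible scheme makes (COORD) easy on simple polytopes.

## Appendix

### A.1 Proof of Lemma 3

We use two known results.

- There is a constant $\Delta$ such that, for every power of two $d$, some totally real number field $K$ of degree $d$ has $|\operatorname{disc}K|\le\Delta^d$, and $101$ splits completely in $K$. This is a consequence of the Golod–Shafarevich theorem. An infinite pro-2 extension of $\mathbb Q$ whose finite subfields have these properties is given in [1, Section 2.1], and an infinite pro-2 group has open subgroups of every index $2^j$.
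- The covering radius of a lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero vector of its dual, is at most $d/2$ [4].

**Existence.** Choose $K$ with $R\le d\le2R$. Embed its ring of integers $\mathcal O$ as a lattice by the real embeddings $\sigma_1,\dots,\sigma_d$. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-d}$ in absolute value. By the AM–GM inequality, they have length at least $\sqrt d/\Delta$. So $\mathcal O$ has covering radius at most $\Delta\sqrt d/2$, as in [5].

Let $q$ be the least power of $101$ that exceeds $B$. Complete splitting gives a ring isomorphism $\mathcal O/q\mathcal O\cong(\mathbb Z/q)^d$. Pad each $u\in\{0,1\}^R$ with zeros, and let $\xi_u$ be a shortest element of its residue class. With $T=101B\Delta$, the covering bound gives
$$\sum_i\sigma_i(\xi_u)^2\le dT^2.$$

Let $\zeta$ be the difference of two sums, each of at most $B$ products of $r\le\rho$ elements $\xi_u$. At most $2B\rho$ elements occur. Put $w_i=1+\sum\sigma_i(\xi_u)^2$, summed over these elements. Then $|\sigma_i(\zeta)|\le2Bw_i^{\rho/2}$, and the mean of the $w_i$ is at most $1+2B\rho T^2$. By AM–GM,
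$$\prod_{i\ge2}|\sigma_i(\zeta)|\le\prod_{i=1}^d2Bw_i^{\rho/2}\le W^d,\qquad W=2B(1+2B\rho T^2)^{\rho/2}.$$
A nonzero algebraic integer has norm at least $1$ in absolute value. Hence $\zeta\ne0$ implies $|\sigma_1(\zeta)|\ge W^{-d}$.

As in [18], we now round a single embedding. Put $Y=T\sqrt d+1$, $\Lambda=4B\rho Y^\rho W^d$, and
$$\pi(u)=\lfloor\Lambda\sigma_1(\xi_u)\rfloor.$$
Replacing each $\sigma_1(\xi_u)$ by $\pi(u)/\Lambda$ changes a product of $r$ factors by at most $\rho Y^\rho/\Lambda$. If two sums of $r$-fold products of codes are equal, their $\zeta$ therefore satisfies $|\sigma_1(\zeta)|\le W^{-d}/2$, and so $\zeta=0$. The two sums of Boolean products then agree modulo $q$. Their entries lie in $[0,B]$, so they are equal.

Thus $\pi$ is a packing. Its height is at most $\Lambda Y\le B^{\kappa_0R}$, for an integer $\kappa_0$ that depends only on $\rho$.

**Concatenation.** Suppose that $\pi'$ is a packing of length $R'$ and height at most $U'=B^{\kappa'R'}$, and that $R'\le R\le2^{R'}$. Put $X=2B(U')^\rho$ and $\ell=\lceil R/R'\rceil\le X$. By Chebyshev's estimates, there are distinct primes $q_1,\dots,q_\ell$ in $(X,X^3]$.

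Split a vector of length $R$, padded with zeros, into pieces $u^1,\dots,u^\ell$. Encode it by the least non-negative integer congruent to $\pi'(u^i)$ modulo $q_i$ for every $i$. Modulo $q_i$, a sum of products of these codes equals the corresponding sum for the $i$th pieces. That sum has absolute value at most $X/2<q_i/2$, so it can be recovered and decoded. We obtain a packing of length $R$ and height at most $X^{3\ell}\le B^{18\rho\kappa'R}$.

**Construction.** Bounded $R$ is handled by exhaustive search. Otherwise let $R_1=\lceil\log R\rceil$ and $R_0=\lceil\log R_1\rceil$. Find a packing of length $R_0$ and height at most $B^{\kappa_0R_0}$, together with its decoding tables, by exhaustive search. For fixed $\rho$ and $B$, there are $2^{O(\log R\log\log R)}$ candidates, and each is tested on polylogarithmically many sums.

Concatenate twice, reaching lengths $R_1$ and $R$. All primes involved are polynomially bounded in $R$, so encoding and decoding take polynomial time. We may take $\kappa=(18\rho)^2\kappa_0$. ∎

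### A.2 Proof of Proposition 4

We use a Whitney-type partition of unity. Let $\operatorname{dist}(x)=\min_ig_i(x)/\|A_i\|_1$, taken over the nonzero rows. This function is $1$-Lipschitz in the $\ell_\infty$ norm, and on $P$ it is the $\ell_\infty$ distance to the boundary.

For each $h\in2^{\mathbb Z}$ and $j\in\{0,\dots,n\}$, consider the open cubes of the grid $h\mathbb Z^n+\frac{jh}{n+1}(1,\dots,1)$. At each scale, every point lies in at least one such cube, because each of its coordinates excludes at most one $j$. Keep a cube $C$ with center $o$ if
$$2nh\le\operatorname{dist}(o)\le10nh.$$

Choosing $h$ with $3nh\le\operatorname{dist}(x)<6nh$ shows that the kept cubes cover $\operatorname{int}(P)$. A kept cube whose closure contains $x$ has $nh\le\operatorname{dist}(x)\le11nh$. The cover is therefore locally finite. At most $4(n+1)$ kept cubes contain $x$, and they can be listed in polynomial time.

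Each kept cube lies in the simplex formed by its lowest corner and the $n$ points obtained by moving that corner a distance $nh$ along the positive coordinate directions. This simplex lies in $P$. Write each of its vertices as a convex combination of at most $n+1$ vertices of $P$, using a fixed polynomial-time Carathéodory algorithm [11]. Affine interpolation gives affine functions $\lambda_v^C$ that are non-negative and satisfy (1) on $C$. Finally, put
$$\psi_C(x)=\prod_{i=1}^n\max\{h^2/4-(x_i-o_i)^2,0\}^{r+1},\qquad\lambda_v=\frac{\sum_C\psi_C\lambda_v^C}{\sum_C\psi_C}.$$
These are barycentric coordinates of class $C^r$. At any point, $O(n^3)$ of them are nonzero, and the construction lists them in polynomial time. ∎
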